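# Field Reversal along a Tanh Ramp in the Gaussian Time-reversal Crossovers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hamiltonian $S+\tanh(\pi t/\tau)V$, with $S$ even and $V$ odd under time reversal, describes the reversal of a magnetic field at finite speed. For Gaussian $S$ and $V$, the joint law of all levels and transition amplitudes is found in closed form, for every matrix size $N$ and duration $\tau$, in both the orthogonal-unitary and the symplectic-unitary crossover. When $V$ has the smaller variance, this law is generated by Dyson's Brownian motion, with each energy denominator $x$ of the eigenvector equation replaced by $(2/\tau)\sinh(\tau x/2)$. An exact sum rule is derived. The excitation energy of a Fermi sea, with levels counted by rank, is then shown to be $\mathcal K\mp\sqrt{\mathcal K/\pi}+o(\sqrt{\mathcal K})$, where $\mathcal K$ is the Ohmic term and the upper sign belongs to the orthogonal case. This expansion holds on average over the Fermi level as $N\to\infty$, for ramps long compared with the inverse level spacing, fields too weak to change the mean density, and $\mathcal K$ at least a small power of $N$. That range extends from the Landau-Zener regime to the Kubo regime.

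---

A weak magnetic field carries the spectrum of a chaotic system from orthogonal or symplectic statistics to unitary statistics. Dyson described this crossover by a Brownian motion of the Hamiltonian [1], and Pandey and Mehta computed its level correlations [2]; see [3] for recent work on their universality. Taniguchi, Hashimoto, Simons and Altshuler [4] followed the levels as functions of the field. They obtained the parametric two-point function and found non-Gaussian level velocities, an effect related to the fluctuating overlap of an eigenvector with its time reverse [5]. In all of this work the field is held fixed while the spectrum is measured.

A field that actually moves causes transitions. Wilkinson [6] identified two limits: isolated Landau-Zener transitions at low speed, and Ohmic absorption given by the Kubo formula at high speed. Interference corrections to the Kubo formula have been computed perturbatively in the inverse speed [7]. For linear driving in the unitary class they vanish through four loops [8]. We know of no earlier many-level result, valid at intermediate speeds, for a sweep through the time-reversal invariant point.

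In this Letter we solve such a problem: the reversal of the symmetry-breaking field of [4] along a tanh ramp. Reversal is a natural protocol because the initial and final spectra coincide, so that all work done on the system is due to transitions.

The method has mathematical precedents. Klyachko, and Alekseev, Meinrenken and Woodward, compared the spectral laws of sums of Hermitian matrices with those of products of their exponentials [9]. Boalch realized related linearization maps by monodromy [10]. Alekseev, Enriquez and Torossian computed, as a formal series, the Jacobian of the map defined by a Drinfeld associator [11]. Theorem 1 is a global counterpart of that computation in the presence of an antiunitary symmetry. We also use the evaluation of determinants of integrals by difference equations [12], Brownian motion on positive matrices [13], the idea of the eigenvector moment flow [14], and moment bounds from loop equations [15].

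Let $T$ be an antiunitary operator on $\mathbb C^N$ with $T^2=\kappa$. The orthogonal case is $\kappa=1$ and the symplectic case is $\kappa=-1$. Write $X^R=TX^*T^{-1}$. The space $\mathcal H$ of Hermitian matrices, with inner product $\operatorname{Tr}XY$, splits into the subspaces $\mathcal H_\pm=\{X^R=\pm X\}$, of dimensions $d_\pm$. For $S\in\mathcal H_+$ and $V\in\mathcal H_-$ consider

$$i\dot U=\big(S+\tanh(\pi t/\tau)\,V\big)U,\qquad U(0)=1. \tag{1}$$

The final Hamiltonian is $H=S+V$, and the initial one is $H^R$. Define

$$\Omega=\lim_{t\to\infty}e^{iHt}U(t),\qquad K=\Phi(H)=\Omega^*H\Omega . \tag{2}$$

Let $\lambda_1\le\dots\le\lambda_N$ and $\psi_i$ be the eigenvalues and eigenvectors of $H$, and put $\lambda_{ij}=\lambda_i-\lambda_j$. The eigenvectors of $K$ are $u_i=\Omega^*\psi_i$, with projections $\Pi_i$. Since $TU(t)T^{-1}=U(-t)$, the amplitude and probability of the transition from $T\psi_j$ to $\psi_i$ are

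$$W_{ij}=\langle u_i,Tu_j\rangle=\kappa W_{ji},\qquad M_{ij}=|W_{ij}|^2=\operatorname{Tr}\Pi_i\Pi_j^R . \tag{3}$$

Thus $K$ determines all levels and, up to the phases of the $\psi_i$, all amplitudes. Our aim is to find its law in the crossover ensemble

$$\text{const}\cdot\exp\Big(-\frac{\operatorname{Tr}S^2}{2\sigma^2}-\frac{\operatorname{Tr}V^2}{2s}\Big)\,dS\,dV . \tag{4}$$

The eigenvalues of $V$ are $\pm a_p$ for $1\le p\le N/2$, together with $0$ if $N$ is odd. With $\operatorname{sh}x=x^{-1}\sinh x$, set

$$j(H)=\prod_{i<k}\operatorname{sh}\frac{\tau\lambda_{ik}}2,\qquad j_T(V)=\prod_{p<q}\operatorname{sh}\tau(a_p-a_q)\,\operatorname{sh}\tau(a_p+a_q)\prod_p\chi(\tau a_p).$$

Here $\chi(x)$ is $\cosh x$ for $\kappa=1$ and even $N$, $\operatorname{sh}2x$ for odd $N$, and $\operatorname{sh}x$ for $\kappa=-1$. Listing the eigenvalues of $\operatorname{ad}H$ and $\operatorname{ad}V$ gives the equivalent forms

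$$j(H)^2=\det\nolimits_{\mathcal H}\operatorname{sh}\tfrac{\tau\operatorname{ad}H}2,\qquad j_T(V)^2=\det\nolimits_{\mathcal H_+}\cosh\tfrac{\tau\operatorname{ad}V}2\;\det\nolimits_{\mathcal H_-}\operatorname{sh}\tfrac{\tau\operatorname{ad}V}2 . \tag{5}$$

**Theorem 1.** *For every $N$ and $\tau>0$, the map $\Phi$ is a diffeomorphism of $\mathcal H$, and*

$$e^{-\tau K^R}e^{\tau K}\ \text{is similar to}\ e^{2\tau V},\qquad \det d\Phi=\frac{j_T(V)}{j(H)} . \tag{6}$$

*Consequently, in the ensemble (4) the density of $K$ is proportional to*

$$\frac{j(K)}{j_T(V)}\exp\Big[-\frac{\operatorname{Tr}K^2}{2\sigma^2}-\frac12\Big(\frac1s-\frac1{\sigma^2}\Big)\operatorname{Tr}V^2\Big], \tag{7}$$

*where the spectrum of $V$ is read off from $K$ by (6).*

This law is also produced by a diffusion in a fictitious time $r$. Let

$$L=\tfrac12\operatorname{div}\Big(\big(\operatorname{sh}\tfrac{\tau\operatorname{ad}K}2\big)^{-2}\nabla\Big),$$

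a smooth elliptic operator on $\mathcal H$.

**Theorem 2.** *Fix $\theta>0$. Draw $K_0\in\mathcal H_+$ with density proportional to $e^{-\operatorname{Tr}K_0^2/2\theta}$, and let $K_r$ be the diffusion with generator $L-(\theta-r)^{-1}K\cdot\nabla$. For $0<r<\theta$, $K_r$ has the law (7) with $\sigma^2=\theta-r$ and $s=r(\theta-r)/\theta$. Every pair $s<\sigma^2$ arises in this way. For $r>0$, with a suitable choice of phases,*

$$\begin{aligned}
d\lambda_i&=dB_{ii}+\Big(\sum_{k\ne i}\frac1{\lambda_{ik}}-\frac{\lambda_i}{\theta-r}\Big)dr,\\
du_i&=\sum_{k\neq i}\frac{(\tau/2)\,dB_{ki}}{\sinh(\tau\lambda_{ik}/2)}\,u_k-\frac12\sum_{k\ne i}\gamma_{ik}\,u_i\,dr,\qquad \gamma_{ik}=\frac{(\tau/2)^2}{\sinh^2(\tau\lambda_{ik}/2)},
\end{aligned}\tag{8}$$

*where $B$ is a standard Brownian motion in $\mathcal H$.*

We next consider dissipation. Place $k$ free fermions in the lowest $k$ levels before the reversal. The mean number of particles lifted above the Fermi level, and the mean excitation energy with levels counted by rank, are

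$$\mathcal N_k=\mathbb E\sum_{j\le k<i}M_{ij},\qquad \mathcal E_k=\mathbb E\sum_{j\le k}\sum_i(i-j)M_{ij}=\mathbb E\sum_{j\le k<i}(i-j)M_{ij}.$$

With $\Lambda_k=\sum_{i>k}\lambda_i$, define the Ohmic term

$$\mathcal K_k=\frac{2s\,\mathbb E\Lambda_k}{\tau\sigma^2(\sigma^2+s)} . \tag{9}$$

It is a static coefficient times $\int\dot X^2dt=4\pi/3\tau$, where $X=\tanh(\pi t/\tau)$. For $\sigma^2\sim2N$ and $s=o(N)$ the level spacing is of order one, and the semicircle law gives, uniformly in $k$,

$$\mathcal K_k=\frac s\tau\big(\nu(k/N)+o(1)\big),\qquad \nu(x)=\frac{2\pi^2}3\rho(x)^3 . \tag{10}$$

Here $\rho(x)$ is the value of the density $\sqrt{4-E^2}/2\pi$ at its $x$-quantile. The leading term of (10) is the Kubo energy $\pi\rho^2(s/2)\int\dot X^2dt$ in units of the spacing $1/\rho$.

To state the sum rule, put

$$c_{ij}=\frac\tau2\coth\frac{\tau\lambda_{ij}}2,\qquad f_i=\sum_{j\ne i}\Big(c_{ij}-\frac1{\lambda_{ij}}\Big)+\frac{\lambda_i}{\sigma^2},\qquad C_k=\mathbb E\sum_{j\le k<i}\frac{M^0_{ij}}{\lambda_{ij}},$$

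where $M^0_{ij}=|\langle\psi_i,T\psi_j\rangle|^2$ is the static overlap.

**Theorem 3.** *In the ensemble (4), for all $\sigma,s,\tau>0$ and $1\le k<N$,*

$$\mathbb E\sum_{j\le k<i}M_{ij}\,(f_i-f_j+2\kappa c_{ij})=\tau\mathcal K_k+2\kappa\,\frac{\sigma^2-s}{\sigma^2+s}\,C_k . \tag{11}$$

*The right side does not depend on $\tau$. If $1\le s\le N\le\sigma^2\le3N$ and $\tau\ge1$, then, with an absolute constant $C$,*

$$\frac1N\sum_k\big|\mathcal E_k+\kappa\mathcal N_k-\mathcal K_k\big|\le\frac C\tau\Big(1+\sqrt{s/\tau}\Big). \tag{12}$$

Up to this error, each excited particle lowers the absorbed energy by one level spacing in the orthogonal case, and raises it by one in the symplectic case. The next result evaluates this correction.

**Theorem 4.** *Fix $\delta>0$, and let $N\to\infty$ in the ensemble (4) with $\sigma^2=2N$, $s=o(N)$, $\tau\to\infty$ and $\mu:=s/\tau\ge N^\delta$. Let $(I,J)$ have the law $\mathbb EM_{ij}/N$. Then $(I/N,(I-J)/\sqrt\mu)$ converges in law to $(x,\sqrt{2\nu(x)}\,\zeta)$, where $x$ is uniform on $[0,1]$ and $\zeta$ is an independent standard normal variable. For every continuous $\varphi$ on $[0,1]$,*

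$$\frac1N\sum_k\varphi(k/N)\Big(\mathcal E_k-\mathcal K_k+\kappa\sqrt{\mathcal K_k/\pi}\Big)=o(\sqrt\mu). \tag{13}$$

The dimensionless speed of the sweep is $\sqrt s/\tau$. Theorem 4 allows it to tend to zero (the Landau-Zener regime), to a constant, or to infinity (the Kubo regime).

Before giving the proofs we check some limits. As $\tau\to0$ we have $K=H$, and (8) becomes Dyson's equation. Then $M_{ii}$ is the overlap studied in [5]. For $N=2$ and $\kappa=1$, with levels $\pm\lambda$, the trace of the first relation in (6) gives $M_{12}=\sinh^2\tau a/\sinh^2\tau\lambda$, the Demkov-Kunike formula [16]. In an adiabatic reversal with $\kappa=-1$, Kramers partners cross at zero field. Such a transition has $i-j+\kappa=0$, so it does not contribute to $\mathcal E_k+\kappa\mathcal N_k$.

**Proof of Theorem 1.** The logarithmic derivative of $e^{iHt}U(t)$ is $i(1-X)e^{iHt}Ve^{-iHt}$. It decays exponentially as $\operatorname{Re}t\to\infty$, uniformly for $0\le\operatorname{Im}t\le\tau$, and so do its derivatives in $H$. Hence $\Omega$ exists and $\Phi$ is smooth.

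Equation (1) has period $i\tau$, with one pole per period, at $i\tau/2$. The asymptotic form $U\simeq e^{-iHt}\Omega$ shows that $U(t+i\tau)=U(t)e^{\tau K}$ in the right half-plane. By time reversal, $U(t+i\tau)=U(t)e^{\tau K^R}$ in the left half-plane. The monodromy around the pole is therefore $e^{-\tau K^R}e^{\tau K}$. The residue of $\dot UU^{-1}$ at the pole is $-i\tau V/\pi$. Its eigenvalues are imaginary, so no two differ by a nonzero integer, and the monodromy is similar to $e^{2\tau V}$.

For the Jacobian we rescale to $\tau=2\pi$, so that $X=\tanh(t/2)$. Let $e_\pm$ project $\mathcal H$ onto $\mathcal H_\pm$, and define operators on $\mathcal H$ by

$$R(t)Z=(e_++Xe_-)\,U(t)ZU(t)^*,\qquad D=i\operatorname{ad}K .$$

Differentiate $K=\lim U^*HU$, using $U^*\delta U=-i\int_0^tU^*(\delta S+X\delta V)U$. The adjoint of $d\Phi$ is then

$$d\Phi^*=\lim_{t\to\infty}\Big(R(t)+\int_0^tR(t')D\,dt'\Big).$$

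For $p>0$ let

$$F(p)=\int_0^\infty R(t)(1-X^2)^p\,dt .$$

Write $R=R_\infty e^{-tD}+R_1$, where $R_\infty=\operatorname{Ad}\Omega$ and $R_1$ decays exponentially. Since $(1-X^2)^p=4^pe^{-pt}+O(pe^{-t})$ as $p\downarrow0$,

$$d\Phi^*=R_\infty+\int_0^\infty R_1D\,dt=\lim_{p\downarrow0}F(p)(p+D). \tag{14}$$

In the variable $w=X^2$ we have $F(p)=\int_0^1y(w)(1-w)^{p-1}dw$, with $y=R/X$. The operator $a=-i\operatorname{ad}S$ exchanges $\mathcal H_\pm$, whereas $b=-i\operatorname{ad}V$ preserves them. Equation (1) thus becomes

$$\frac{dy}{dw}=\Big(\frac{A_0}w+\frac{A_1}{1-w}\Big)y,\qquad A_0=-\tfrac12e_++ae_-,\qquad A_1=a+b .$$

The function $w(1-w)^py$ vanishes at both endpoints. Integrating its derivative gives

$$(p+1+A_0-A_1)F(p+1)=(p-A_1)F(p).$$

Let $\det\Gamma(A)$ denote the product of $\Gamma$ over the eigenvalues of $A$. It follows that

$$\det F(p)\,\frac{\det\Gamma(p+1+A_0-A_1)}{\det\Gamma(p-A_1)} \tag{15}$$

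has period one in $p$. As $p\to\infty$, Laplace's method at $t=0$ gives $(\sqrt{p/\pi}\,e_++pe_-)F(p)\to1$. The ratio of Gamma functions is asymptotic to $p^{\operatorname{Tr}(1+A_0)}=p^{d_+/2+d_-}$. Hence (15) is identically $\pi^{d_+/2}$.

The operator $A_0-A_1=-\frac12e_+-ae_+-b$ is block triangular, and $D$ has the same spectrum as $-A_1=i\operatorname{ad}H$. Therefore (14) gives

$$\det d\Phi=\frac{\pi^{d_+/2}\det_{\mathcal H}\Gamma(1+i\operatorname{ad}H)}{\det_{\mathcal H_+}\Gamma(\frac12+i\operatorname{ad}V)\,\det_{\mathcal H_-}\Gamma(1+i\operatorname{ad}V)} .$$

The nonzero eigenvalues of a real antisymmetric operator come in pairs $\pm ix$. Since $|\Gamma(1+ix)|^2=1/\operatorname{sh}\pi x$ and $|\Gamma(\frac12+ix)|^2=\pi/\cosh\pi x$, comparison with (5) proves (6).

Finally, $\Phi$ preserves spectra and is therefore proper. A proper local diffeomorphism of a vector space is a covering, and hence a diffeomorphism. Formula (7) is the change of variables. ∎

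**Proof of Theorem 2.** Identify $K$ with the positive matrix $P=e^{\tau K}$, and use the metric

$$\tau^{-2}\operatorname{Tr}(P^{-1}dP)^2=\big\|\operatorname{sh}(\tau\operatorname{ad}K/2)\,dK\big\|^2 .$$

Its volume element is $j^2dK$, and the maps $P\mapsto gPg^*$ are isometries. Let $\Delta$ be its Laplacian.

On functions of the spectrum, $\Delta=j^{-2}\operatorname{div}(j^2\nabla)$. The product $\prod_{i<k}\sinh(\tau\lambda_{ik}/2)$ is proportional to $\det(e^{\tau n_i\lambda_k})$, where $n_i=i-(N+1)/2$. The radial part of the Euclidean Laplacian is $\sum\partial_i^2$ conjugated by the Vandermonde determinant. Hence $\nabla^2j=c_Nj$ with $c_N=\tau^2\sum n_i^2$, and consequently

$$(\Delta+c_N)j^{-1}=0,\qquad L=\tfrac12\,j\,(\Delta+c_N)\,j^{-1}. \tag{16}$$

The heat kernel of $\frac12(\Delta+c_N)$ is $p_r(0,K)=(2\pi r)^{-N^2/2}e^{-\operatorname{Tr}K^2/2r}/j(K)$ [17].

Let $G_T$ be the group of invertible matrices commuting with $T$. It acts transitively on the totally geodesic submanifold $\mathcal Y=\{P=P^R\}$, and it preserves the spectrum of $(P^R)^{-1}P$. The normal exponential map

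$$(y,V)\mapsto y^{1/2}e^{\tau V}y^{1/2}$$

is a diffeomorphism from $\mathcal Y\times\mathcal H_-$ onto the positive matrices [17]. By (6), this coordinate $V$ has the same spectrum as the $V$ in (7).

At $y=1$, after translation back to the identity, the differential of this map is $\cosh(\tau\operatorname{ad}V/2)$ on $\mathcal H_+$ and $\operatorname{sh}(\tau\operatorname{ad}V/2)$ on $\mathcal H_-$. By homogeneity the volume element is $j_T(V)^2\,dV\,d\mathrm{vol}_{\mathcal Y}$. The Euclidean gradient of a function of the spectrum of $V$ commutes with $V$, so it is also the Riemannian gradient. On such functions, therefore, $\Delta=j_T^{-2}\operatorname{div}_V(j_T^2\nabla_V)$.

The radial part of the Euclidean Laplacian on $\mathcal H_-$ is $\varpi^{-1}\frac12\sum_p\partial_{a_p}^2\,\varpi$. Here $\varpi=\prod_{p<q}(a_p^2-a_q^2)$, multiplied by $\prod a_p$ if $N$ is odd or $\kappa=-1$. Use

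$$2\sinh\tau(a-a')\sinh\tau(a+a')=\cosh2\tau a-\cosh2\tau a' .$$

It shows that $\varpi j_T$ is proportional to $\det\big(\cosh((N+1-2q)\tau a_p)\big)$, with $\sinh$ in place of $\cosh$ in the two cases just named. Since $\frac12\tau^2\sum_{q\le N/2}(N+1-2q)^2=c_N$, we obtain $\nabla_V^2j_T=c_Nj_T$. Thus

$$h_r=(2\pi r)^{-d_-/2}\,e^{-\operatorname{Tr}V^2/2r}/j_T(V)$$

solves $\partial_rh=\frac12(\Delta+c_N)h$.

This solution is bounded for $r\ge\varepsilon$, so Itô's formula gives $h_r=\int p_{r-\varepsilon}(x,\cdot)h_\varepsilon(x)\,d\mathrm{vol}(x)$. Let $\varepsilon\to0$ in the coordinates $(y,V)$. The kernel has Gaussian decay, while $j_T$ and the volume of $\mathcal Y$ grow at most exponentially. Dominated convergence gives

$$h_r=\int_{\mathcal Y}p_r(y,\cdot)\,d\mathrm{vol}_{\mathcal Y}(y).$$

For even $K$ the operator $i\operatorname{ad}K$ exchanges $\mathcal H_\pm$, so $d\mathrm{vol}_{\mathcal Y}=j(K)\,dK$ on $\mathcal H_+$. The diffusion generated by $L$ does not explode, because $L\operatorname{Tr}K^2=N^2$. By (16), it carries Lebesgue measure on $\mathcal H_+$ to $jh_r\,dK$.

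Now take the Doob transform by the space-time harmonic function $(\theta-r)^{-N^2/2}e^{-\operatorname{Tr}K^2/2(\theta-r)}$. This produces the initial law and the drift stated in the theorem. The density at time $r$ is (7), with $\sigma^2=\theta-r$ and $1/s-1/\sigma^2=1/r$.

In spectral coordinates, $L$ differs from the generator of Hermitian Brownian motion only in that the angular coefficient $\lambda_{ik}^{-2}$ is replaced by $\gamma_{ik}$. Dyson's equations therefore take the form (8). ∎

For the remaining proofs we need sums over an orthonormal basis $\{E\}$ of $\mathcal H_\pm$:

$$\sum_E E\operatorname{Tr}(EA)=\tfrac12(A\pm A^R),\qquad \sum_EEAE=\tfrac12(\operatorname{Tr}A\pm\kappa A^R). \tag{17}$$

We also need two static estimates. Below, $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

**Lemma.** *Let $1\le s\le N\le\sigma^2\le3N$. Put $v=(\sigma^2+s)/2$, $g(z)=\operatorname{Tr}(z-H)^{-1}$, $\eta=|\operatorname{Im}z|$ and $\mathcal R=(vg^2-zg+N)/N$. Then, for $|\operatorname{Re}z|\le10N+\eta$,*

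$$\|\mathcal R(z)\|_p\le C_p(\eta^{-1}+\eta^{-2}). \tag{18}$$

*Moreover,*

$$\mathbb E\sum_{i\ne j}\lambda_{ij}^{-2}\le CN . \tag{19}$$

**Proof.** Let $G=(z-H)^{-1}$, so that $zg-N=\operatorname{Tr}HG$. Gaussian integration by parts and (17) give, with Hilbert-Schmidt norms,

$$|\mathbb E\,\mathcal R\phi|\le C\,\mathbb E\big(\|G\|^2|\phi|+\|G\|\,\|\nabla\phi\|\big).$$

Here $\|G\|^2\le|g|/\eta$ and $\|\nabla\mathcal R\|\le C(|g|+|z|/N)\|G\|/\eta$. The definition of $\mathcal R$ and the bound $|g|\le N/\eta$ give $|g|^2+|zg|/N\le C(1+|\mathcal R|)$. Take $\phi=\bar{\mathcal R}|\mathcal R|^{2p-2}$ and apply Hölder's inequality. The result is $\|\mathcal R\|_{2p}\le C_p\eta^{-1}(1+\|\mathcal R\|_{2p})^{1/2}$, which implies (18).

For $\eta\asymp N$, (18) yields the semicircle law used in (10). For $\eta=1$ it bounds all moments of the number of levels in any unit interval of $[-10N,10N]$. The whole spectrum lies in that range, except with probability $Ce^{-cN}$.

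For (19), write the eigenvalue density as a constant times

$$\prod_{i<j}\lambda_{ij}^2\,e^{-|\lambda|^2/2s}\,\mathcal I(\lambda),\qquad \mathcal I(\lambda)=\int_{U(N)}\exp\Big[\frac12\Big(\frac1s-\frac1{\sigma^2}\Big)\big\|e_+(u\operatorname{diag}(\lambda)u^*)\big\|^2\Big]du .$$

The function $\mathcal I$ is convex and symmetric, so $\lambda_{ij}(\partial_i-\partial_j)\mathcal I\ge0$. Put

$$\beta_i=\sum_{j\ne i}\frac1{\lambda_{ij}(1+\lambda_{ij}^2)},\qquad \omega_i=\sum_{j\ne i}\frac1{\lambda_{ij}} .$$

Then $\beta\cdot\nabla\mathcal I\ge0$, and integration by parts gives

$$\mathbb E\,(\operatorname{div}\beta+2\beta\cdot\omega)\le s^{-1}\,\mathbb E\,\beta\cdot\lambda .$$

On the left, each ordered pair at distance $x$ contributes $x^{-2}-(3+x^2)/(1+x^2)^2$. Each unordered triple with differences $a+b+c=0$ contributes

$$\frac2{abc}\sum_{\rm cyc}\frac a{1+a^2}=-\frac{6+a^2+b^2+c^2}{(1+a^2)(1+b^2)(1+c^2)}\ge-\sum_{\rm cyc}\frac2{(1+b^2)(1+c^2)} .$$

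On the right, $\beta\cdot\lambda=\sum_{i<j}(1+\lambda_{ij}^2)^{-1}$. Hence

$$\mathbb E\sum_{i\ne j}\lambda_{ij}^{-2}\le5\,\mathbb E\sum_i\Big(\sum_j\frac1{1+\lambda_{ij}^2}\Big)^2 .$$

By Young's inequality, the last sum over $i$ is at most $C$ times the sum of the cubes of the level counts in unit intervals. Its mean is $O(N)$. ∎

**Proof of Theorem 3.** For $E\in\mathcal H$, let $\mathsf X_E$ generate the isometries $P\mapsto e^{\varepsilon\tau E/2}Pe^{\varepsilon\tau E/2}$. Put $Q=\sum_{i>k}\Pi_i$. First-order perturbation theory gives

$$\mathsf X_E\lambda_i=\operatorname{Tr}E\Pi_i,\qquad \mathsf X_EQ=\sum_{j\le k<i}c_{ij}(\Pi_iE\Pi_j+\Pi_jE\Pi_i). \tag{20}$$

The law (7) is $e^{-f}$ times a $G_T$-invariant measure, where $f=\log j+\operatorname{Tr}K^2/2\sigma^2$ and $\partial_if=f_i$. For even $E$ it follows that

$$\mathbb E\,\mathsf X_E\phi=\mathbb E\,\phi\,\mathsf X_Ef .$$

We may take $\phi=\operatorname{Tr}EQ$: it is bounded, it is smooth off a set of codimension three, and its gradient is bounded by an integrable inverse gap. Sum over an orthonormal basis of $\mathcal H_+$ and use (17). Since $M$ is symmetric and doubly stochastic,

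$$\mathbb E\sum_{j\le k<i}c_{ij}(1+\kappa M_{ij})=\mathbb E\Big[\sum_{i>k}f_i-\frac12\sum_{j\le k<i}M_{ij}(f_i-f_j)\Big].$$

Put $\mathcal P_k=\sum_{j\le k<i}\lambda_{ij}^{-1}$. By the definition of $f_i$, the left side of (11) thus equals $2\,\mathbb E(\Lambda_k/\sigma^2-\mathcal P_k)$.

Next write $\Lambda_k=\operatorname{Tr}SQ^0+\operatorname{Tr}VQ^0$, where $Q^0$ is the corresponding projection of $H$. Gaussian integration by parts in (4) gives

$$\mathbb E\Lambda_k=\sigma^2(\mathbb E\mathcal P_k+\kappa C_k)+s(\mathbb E\mathcal P_k-\kappa C_k). \tag{21}$$

Eliminating $\mathbb E\mathcal P_k$ proves (11).

For (12), put $\xi_i=f_i-\tau n_i=d_i-\omega_i+\lambda_i/\sigma^2$, where $d_i=\sum_{j\ne i}c_{ij}-\tau n_i$. The addition formula

$$c_{ij}c_{ik}+c_{ji}c_{jk}+c_{ki}c_{kj}=\tau^2/4 \tag{22}$$

gives $\sum_i(\tau n_i+d_i)^2=\tau^2\sum n_i^2+\sum_{i\ne j}\gamma_{ij}$. Also $\sum n_id_i=\sum_{j<i}(i-j)(c_{ij}-\tau/2)\ge0$. Hence

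$$\sum d_i^2\le\sum_{i\ne j}\gamma_{ij}\le\sum_{i\ne j}\lambda_{ij}^{-2}=\sum\omega_i^2 ,$$

and (19) gives $\mathbb E\sum\xi_i^2\le CN$.

For $i>j$ we have $0\le c_{ij}-\tau/2\le1/\lambda_{ij}$. The pair $(j,i)$ occurs in (11) for $i-j$ values of $k$. Therefore

$$\tau\sum_k|\mathcal E_k+\kappa\mathcal N_k-\mathcal K_k|\le\mathbb E\sum_{j<i}(i-j)\Big[M_{ij}|\xi_i-\xi_j|+\frac{2(M_{ij}+M^0_{ij})}{\lambda_{ij}}\Big].$$

Let $\mathcal S=\sum_k\mathcal E_k=\mathbb E\sum_{j<i}(i-j)^2M_{ij}$. By Cauchy-Schwarz, the first term on the right is at most $C\sqrt{N\mathcal S}$.

For the second, $(i-j)/\lambda_{ij}$ is at most the average of the inverse gaps between $j$ and $i$. It is thus bounded by the Hardy-Littlewood maximal function, at $i$, of the sequence of inverse gaps. The $\ell^2$ maximal inequality and (19) bound this term by $CN$.

Finally, $\sum\mathcal N_k\le\sqrt{N\mathcal S}$ and $\mathcal K_k\le Cs/\tau$. Together these estimates give

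$$\mathcal S\le CN(1+s/\tau), \tag{23}$$

and (12) follows. ∎

**Proof of Theorem 4.** Use Theorem 2 with $\theta=\sigma^4/(\sigma^2-s)\sim2N$, on the interval $2\le r\le r_*=\theta-\sigma^2\sim s$. The Lemma and Theorem 3 apply at each such $r$.

We write $\xi\prec\xi'$ if, for every $\varepsilon>0$, $|\xi|\le N^\varepsilon\xi'$ outside an event whose probability is smaller than any power of $N$. The functions used below are polynomially bounded, so such events do not affect expectations. A grid argument makes the bounds uniform in $z$ and $r$. The Lemma gives

$$\sum_j(1+|\lambda_{ij}|)^{-1}\prec1,\qquad |i-j|\prec1+|\lambda_{ij}| . \tag{24}$$

*(i) A pair of random walkers.* By (8) and Itô's formula, the drift of $M_{ij}$ is

$$\sum_{k\ne i}\gamma_{ik}\big[(1+\kappa\delta_{ij})M_{kj}-(1+\kappa\delta_{kj})M_{ij}\big]+(i\leftrightarrow j).$$

The eigenvector noise is independent of the levels. Given the level paths, the mean of $M_{ij}/N$ is therefore the law of a Markov chain $(I,J)$. A walker at $i$ jumps to $k$ at rate $\gamma_{ik}$, multiplied by $1+\kappa$ if the other walker is at $k$.

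Let $\mathcal G$ be the joint generator of levels and walkers, without the drift $-\lambda\cdot\nabla/(\theta-r)$. On functions $\Psi_{ij}(\lambda)$ symmetric in $i,j$, it is the generator for two conditionally independent walkers, plus $\kappa\gamma_{ij}(\Psi_{ii}+\Psi_{jj}-2\Psi_{ij})$. In particular, $\mathcal G(F_i+F_j)=(LF)_i+(LF)_j$. Here a family $F_i(\lambda)$ is identified with the matrix $\sum F_i\Pi_i$, on which $L$ acts entrywise.

*(ii) Two harmonic functions.* Let $l(x)=\frac\tau2\coth\frac{\tau x}2-\frac1x$, and define

$$Z_i=\frac1\tau\sum_jl(\lambda_{ij}),\qquad Y_i=\frac1{\tau^2}\sum_{j,k}\frac{l(\lambda_{ij})-l(\lambda_{ik})}{\lambda_{ij}-\lambda_{ik}},$$

where coincident arguments are understood as limits.

By (20), the operator $\mathcal D=\sum_EE\,\mathsf X_E$, summed over an orthonormal basis of $\mathcal H$, acts as

$$(\mathcal DF)_i=\partial_iF_i+\sum_{k\ne i}c_{ik}(F_i-F_k).$$

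It commutes with $\Delta$. By (16), $j\mathcal Dj^{-1}$ and $j\mathcal D^2j^{-1}$ are annihilated by $L$. The first is $-\tau Z$. The second has components

$$\tau^2Z_i^2-\tau\partial_iZ_i-\tau\sum_{k\ne i}c_{ik}(Z_i-Z_k)=\tfrac12\tau^2(Z_i^2+Y_i)+\text{const}.$$

To check this equality, use $l'+l^2+2l/x=\tau^2/4$ on the terms with two levels, and (22) on the terms with three. Thus

$$LZ=0,\qquad (LY)_i=-q_i,\qquad q_i=|\nabla Z_i|^2+\sum_{k\ne i}\gamma_{ik}(Z_k-Z_i)^2 . \tag{25}$$

We next show that

$$Z_i-n_i\prec1,\qquad Y_i-\frac{\Lambda_i}{v\tau}\prec1 . \tag{26}$$

The first bound follows from (24), because $|l(x)/\tau-\frac12\operatorname{sgn}x|\le C/(1+|x|)$. For the second, put $z_n=\lambda_i+2\pi in/\tau$. The partial fraction expansion of $l$ gives

$$\tau^2Y_i=-\sum_{n\ne0}g(z_n)^2=-\frac1v\sum_j\lambda_jl(\lambda_{ij})-\frac Nv\sum_{n\ne0}\mathcal R(z_n).$$

By (24) and $\operatorname{Tr}K\prec N$, the first term on the right is $\tau\Lambda_i/v$, up to an error $\prec\tau$. The second is $\prec\tau^2$ by (18). Its terms with $|\operatorname{Im}z_n|>N^{10}$ are negligible once $n$ is paired with $-n$.

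Both estimates persist if $\tau$ is replaced by a complex $\tau'$ with $|\tau'-\tau|\le\tau/4$. Since $Z$ and $Y$ depend only on $\tau\lambda$, Cauchy's estimate gives

$$\lambda\cdot\nabla Z_i\prec1,\qquad \lambda\cdot\nabla Y_i+\frac{\Lambda_i}{v\tau}\prec1 . \tag{27}$$

Gaussian concentration gives $\Lambda_i-\mathbb E\Lambda_i\prec N$. We may therefore replace $\Lambda_i/v\tau$ in (26) and (27) by its mean $m_r(i)$.

The function $m_r(k)$ is $C/\tau$-Lipschitz in $k$, and its oscillation in $r$ is $o(\mu)$. To see the latter, note that (8) and (21) give $|\partial_r\mathbb E\Lambda_k|\le Cs+C_k$. In $C_k$, the pairs with $\lambda_{ij}>1$ contribute $\prec1$ by (24). The number of remaining pairs is $\prec1$, so (19) gives $C_k\prec\sqrt N$. Finally, $v=(\theta^2-r^2)/2\theta$ changes only by a relative amount $O(s^2/N^2)$.

*(iii) The total quadratic variation.* Because $\gamma$ decays exponentially, (24) and (26) allow us to discard jumps of $Z$ larger than $N^\varepsilon$. Let $\Psi(z,z')$ be smooth and symmetric, and evaluate it at $(Z_i,Z_j)$. Taylor's formula and (25) give

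$$\begin{aligned}\mathcal G\Psi={}&\tfrac12\Psi_{zz}q_i+\tfrac12\Psi_{z'z'}q_j+\Psi_{zz'}\nabla Z_i\cdot\nabla Z_j\\&+\kappa\gamma_{ij}\big[\Psi(Z_i,Z_i)+\Psi(Z_j,Z_j)-2\Psi\big],\end{aligned} \tag{28}$$

up to an error $\prec\|\Psi'''\|_\infty(q_i+q_j)$. Also $|\mathcal G\Psi|\le C\|\Psi''\|_\infty(q_i+q_j)$.

Define

$$A_r=\int_2^r(q_I+q_J)\,du,\qquad \bar A_r=-\int_2^r\frac{\lambda\cdot\nabla(Y_I+Y_J)}{\theta-u}\,du,\qquad D_r=A_r-\bar A_r .$$

By (27) and (10), outside a negligible event,

$$\frac{d\bar A}{dr}=\frac{\nu(I/N)+\nu(J/N)+o(1)}\tau . \tag{29}$$

We claim that

$$\sup_r\|D_r\|_2=o(\mu). \tag{30}$$

With $y=Y_I+Y_J$, the process $y+D$ is a martingale by (25). Hence

$$\mathbb ED_r^2=2\,\mathbb E\int_2^r(y_u-y_r)\,dD_u\le C\,\|\operatorname{osc}y\|_2\,\big(\|D_{r_*}\|_2+\mu\big).$$

To bound the oscillation, let $z_0$ be the value of $Z_I$ at $r=2$, and put $\Xi=(Z_I-z_0)^2+(Z_J-z_0)^2$. Its initial mean is $\prec1$ by (23). Its integrated drift is $\prec A_{r_*}+\sup\sqrt\Xi$. The predictable bracket of its martingale part is $\prec(1+\sup\Xi)A_{r_*}$. The Burkholder-Davis-Gundy inequality gives

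$$\mathbb E\sup\Xi\prec1+\mathbb EA_{r_*}.$$

By (ii), it follows that $\|\operatorname{osc}y\|_2\le o(\mu)+N^\varepsilon(\|D_{r_*}\|_2+\mu)^{1/2}$. Since $\mu\ge N^\delta$, this proves (30). It also shows that $\mathbb E\sup(I-J)^2\prec\mu$.

Now let $\Theta$ be any bounded semimartingale whose drift is dominated by $C(dA/\mu+dr/s)$. Integrate by parts, and use

$$\int|D|\,dA\le\tfrac12D_{r_*}^2+\int|D|\,|d\bar A| .$$

Then (30) gives

$$\mathbb E\int_2^{r_*}\Theta\,dD=o(\mu). \tag{31}$$

*(iv) The limit law.* For smooth $\phi$ on $[0,1]$, set

$$\Upsilon_\phi(z,z')=(z-z')\int_{z'}^z\phi\big(\tfrac12+\tfrac wN\big)\,dw .$$

By (26) and (23), $\mathbb E\Upsilon_\phi(Z_I,Z_J)=\frac2N\sum_k\phi(k/N)\mathcal E_k+o(\mu)$. Apply the sum rule (12) at time $r$, with $\sum\mathcal N_k\le CN\sqrt\mu$. It gives

$$\mathbb E\Upsilon_\phi=\frac{2r}\tau\int_0^1\phi\nu+o(\mu). \tag{32}$$

Fix $a\ne0$ and a smooth $\phi_0$ with compact support in $(0,1)$. Put $\alpha=a/\sqrt\mu$, $x=\frac12+(z+z')/2N$ and

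$$\phi(r,x)=\phi_0(x)e^{-\alpha^2\nu(x)(r_*-r)/\tau},\qquad \Psi=\phi\cos\alpha(z-z')+\tfrac12\alpha^2\Upsilon_\phi .$$

The second term is chosen to cancel the mixed derivative on the diagonal. Indeed,

$$|\Psi_{zz'}|\le C\mu^{-1}\min\big(1,(z-z')^2/\mu\big)+CN^{-2},\qquad \|\Psi'''\|_\infty\le C\mu^{-3/2}.$$

Consequently the last term of (28) and the Taylor error are $o(\mu^{-1})(q_i+q_j)$. The same holds for the term with $\nabla Z_i\cdot\nabla Z_j$ when $|i-j|\le\mu^{1/4}$.

If $|i-j|>\mu^{1/4}$, every index $m$ is far from at least one of $i,j$. Using $|\partial_mZ_i|\le1/(\tau\lambda_{im}^2)$ for $m\ne i$, together with (24), we get

$$|\nabla Z_i\cdot\nabla Z_j|\le\frac{\sqrt{q_i}+\sqrt{q_j}}\tau\le\tau^{-1/2}\big(q_i+q_j+\tau^{-1}\big).$$

Since $\mathbb EA_{r_*}=O(\mu)$ and $\tau\to\infty$, all these terms contribute $o(1)$ to the total change of $\mathbb E\Psi$. By (27), so does the drift $-\lambda\cdot\nabla/(\theta-r)$.

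Both $\Psi_{zz}$ and $\Psi_{z'z'}$ equal $\alpha^2\Theta$, where $\Theta=\phi\,(1-\cos\alpha(z-z'))$, up to $O(\mu^{-1}(\sqrt\mu+|z-z'|)/N)$. This error is negligible by (iii). The process $\Theta$ satisfies the hypothesis of (31). By (29), we may therefore replace $q_I+q_J$ by $2\nu(x)/\tau$.

The cosine terms now cancel, because $\partial_r\phi=\alpha^2\nu\phi/\tau$. Since $I$ is uniformly distributed, (32) leaves

$$\big[\mathbb E\Psi\big]_2^{r_*}=\frac{\alpha^2}\tau\int_2^{r_*}\!\!\int_0^1(r\partial_r\phi+\phi)\,\nu\,dx\,dr+o(1)=\Big[\tfrac12\alpha^2\,\mathbb E\Upsilon_\phi\Big]_2^{r_*}+o(1).$$

Thus $\mathbb E\,\phi\cos\alpha(Z_I-Z_J)$ changes by $o(1)$. At $r=2$ the cosine tends to one in probability, by (23). Hence, at $r=r_*$,

$$\mathbb E\,\phi_0(x)\cos\frac{a(I-J)}{\sqrt\mu}\longrightarrow\int_0^1\phi_0\,e^{-a^2\nu}.$$

The law of $(I,J)$ is symmetric, so this proves the limit law.

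By (23), $|I-J|/\sqrt\mu$ is uniformly integrable. Therefore

$$\frac1N\sum_k\varphi(k/N)\mathcal N_k=\tfrac12\mathbb E\,\varphi(I/N)|I-J|+o(\sqrt\mu)=\sqrt\mu\int_0^1\varphi\sqrt{\nu/\pi}+o(\sqrt\mu).$$

Combining this with (10) and (12) gives (13). ∎

In conclusion, the reversal of a symmetry-breaking field along a tanh ramp is exactly solvable in both Gaussian time-reversal crossovers. For $s<\sigma^2$, the duration of the ramp enters Dyson's picture only through the hyperbolic energy denominators in (8). In the range of Theorem 4, the leading correction to Ohmic absorption is $-\kappa\sqrt{\mathcal K/\pi}$, with the same coefficient in the Landau-Zener regime, in the Kubo regime and between them. Other ramp shapes and non-Gaussian ensembles have not been treated. When $s/\tau$ stays bounded, the sum rule (12) still holds under its stated assumptions, but we have not evaluated $\mathcal E_k$ and $\mathcal N_k$ separately.
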